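# A Generalization Bound Computed from a Few Unlabeled Points, with an Application to Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gat (2001) bounded the generalization error of a learning rule by counting the classifiers it can produce from the halves of a worst-case sample of size $2l$. This paper replaces the worst case by one sample that the learner can write down: the $l$ training examples and $m$ unlabeled points, each given the label opposite to the learned prediction. The probability that the count on this sample is at most $c$, while the expected error rate exceeds the empirical one by $\epsilon$, is at most $c\exp(-m\epsilon+m/l+m^2/(8l))$. About $4l\epsilon/3$ unlabeled points recover Gat's bound, and $4l\epsilon$ points double its exponent. Below the latter number, the exact form of the inequality is optimal up to a polynomial factor. The result is applied to empirical risk minimization over an arbitrary class, where only the near-minimizers need to be counted.

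**Keywords:** generalization ability, data-dependent bounds, unlabeled data, empirical risk minimization

## 1. Introduction

Let $Z_i=(X_i,Y_i)$, $i=1,2,\ldots$, be independent draws from an unknown distribution on $\mathcal Z=\mathcal X\times\{-1,+1\}$. A learning rule $L$ turns $l$ examples into a classifier $f_L=L(Z_1,\ldots,Z_l)$, which maps $\mathcal X$ to $\{-1,+1\}$. If $K$ is the number of training errors, the empirical and expected error rates are

$$R_{\rm emp}=K/l,\qquad R=\mathbf P\big(f_L(X_{l+1})\ne Y_{l+1}\mid Z_1,\ldots,Z_l\big).$$

I assume throughout that the quantities considered are measurable. Logarithms are natural.

For $n\ge l$, let $\bar L(z_1,\ldots,z_n)$ be the set of classifiers obtained by running $L$ on any $l$ of the $n$ examples, in any order. Writing $c(l)=\sup|\bar L(z_1,\ldots,z_{2l})|$, Gat (2001, Theorem 1) proved that

$$\mathbf P(|R-R_{\rm emp}|>\epsilon)<2c(l)\exp\big(-(l\epsilon^2-2\epsilon)\big).\tag{1}$$

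A single unfavorable sample, however unlikely, can make $c(l)$ too large for (1) to be of use. It would be better to count on the data at hand. But counting on an actual double sample takes $l$ further labels, and with those one could estimate $R$ directly. Trying every labeling of unlabeled points, on the other hand, can inflate the count exponentially.

I show that one labeling is enough, and that it is needed on only about $l\epsilon$ points.

## 2. The main result

Only the dichotomies induced on the sample will be counted. For $z_i=(x_i,y_i)$, put

$$N(z_1,\ldots,z_n)=\big|\{(f(x_1),\ldots,f(x_n)):f\in\bar L(z_1,\ldots,z_n)\}\big|.$$

This number is symmetric in its arguments, and deleting an argument cannot increase it. Given $m\ge1$ unlabeled points $X_{l+1},\ldots,X_{l+m}$, define

$$\hat N=N\big(Z_1,\ldots,Z_l,\ (X_{l+1},-f_L(X_{l+1})),\ldots,(X_{l+m},-f_L(X_{l+m}))\big).$$

No label outside the training sample enters $\hat N$.

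**Theorem 1.** *For $0\le k\le l$ and $0\le r\le1$, and with $0^0=1$, let*

$$\beta_j(k)=\prod_{i=1}^j\frac{k+i}{l+i},\qquad \psi(k,r)=\sum_{j=0}^m\binom mj(1-r)^{m-j}\beta_j(k).$$

*For every rule, every distribution, and all $c\ge1$ and $t>0$,*

$$\mathbf P\big(\psi(K,R)\le t,\ \hat N\le c\big)\le ct.\tag{2}$$

*In particular, for every $\epsilon>0$,*

$$\mathbf P\big(R-R_{\rm emp}\ge\epsilon,\ \hat N\le c\big)\le c\exp\Big(-m\epsilon+\frac ml+\frac{m^2}{8l}\Big).\tag{3}$$

**Proof:** Assume $t<1$, as (2) is otherwise trivial. The function $\psi$ is strictly increasing in $k$, continuous and strictly decreasing in $r$, and $\psi(k,0)\ge1$. If no $k$ has $\psi(k,1)\le t$, the event in (2) is empty. Otherwise these $k$ form a range $0,\ldots,k^*$, and there are numbers $0<r_0<\cdots<r_{k^*}\le1$ with $\psi(k,r_k)=t$. The event $\psi(K,R)\le t$ is then

$$A=\{K\le k^*,\ R\ge r_K\}.$$

For $0\le k\le k^*$ write

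$$F(j,k)=\binom mj(1-r_k)^{m-j}\beta_j(k),\qquad\text{so that}\qquad\sum_{j=0}^mF(j,k)=t.$$

*Step 1: keeping the misclassified points.* Let $J$ be the set of $i\in\{l+1,\ldots,l+m\}$ with $f_L(X_i)\ne Y_i$. The learner does not know $J$. For $i\in J$, however, the assigned label $-f_L(X_i)$ is the true one, and so

$$N\big(Z_1,\ldots,Z_l,(Z_i)_{i\in J}\big)\le\hat N.$$

Put $N_j=N(Z_1,\ldots,Z_{l+j})$, and let $E_j$ be the event that $f_L$ misclassifies all of $Z_{l+1},\ldots,Z_{l+j}$. Summing over the values of $J$ and using the symmetry of the last $m$ examples gives

$$
\begin{aligned}
\mathbf P(A,\ \hat N\le c)&\le\sum_{j=0}^m\binom mj\,\mathbf P\big(A,\ N_j\le c,\ J=\{l+1,\ldots,l+j\}\big)\\
&=\sum_{j=0}^m\binom mj\,\mathbf E\big[\mathbf 1(A,\ N_j\le c,\ E_j)\,(1-R)^{m-j}\big]\\
&\le\mathbf E\sum_{j=0}^m\binom mj\,\mathbf 1(N_j\le c)\,\mathbf 1(E_j,\ K\le k^*)\,(1-r_K)^{m-j}.
\end{aligned}
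$$

Replace the $j$th term of the last sum by its average over the permutations of $Z_1,\ldots,Z_{l+j}$. This changes neither its expectation nor $N_j$. Call the resulting sum $\Sigma$. It suffices to show that $\Sigma\le ct$ at every point $(z_1,\ldots,z_{l+m})$.

*Step 2: one family of dichotomies for all $j$.* The sequence $N_j$ is nondecreasing. If $N_0>c$, then $\Sigma=0$. Otherwise let $\tau$ be the largest $j\le m$ with $N_j\le c$, and let $\mathcal D$ be the family of error sets

$$\{i\le l+\tau:f(x_i)\ne y_i\},\qquad f\in\bar L(z_1,\ldots,z_{l+\tau}).$$

Then $|\mathcal D|=N_\tau\le c$. For $D\in\mathcal D$ and $j\le\tau$, put

$$k_j(D)=|D\cap\{1,\ldots,l+j\}|-j.$$

Take $j\le\tau$ and a permutation $\sigma$ of $1,\ldots,l+j$. The classifier $L(z_{\sigma(1)},\ldots,z_{\sigma(l)})$ has some error set $D\in\mathcal D$. If $E_j$ holds for the permuted sample, then $\sigma(l+1),\ldots,\sigma(l+j)$ all lie in $D$, and the number of training errors is $k_j(D)$.

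For a fixed $D$ with $k_j(D)\ge0$, the fraction of permutations whose last $j$ values lie in $D$ is

$$\binom{k_j(D)+j}{j}\Big/\binom{l+j}{j}=\beta_j(k_j(D)).$$

It follows that

$$\Sigma\le\sum_{D\in\mathcal D}\ \sum_{j\le\tau:\ 0\le k_j(D)\le k^*}F\big(j,k_j(D)\big).\tag{4}$$

*Step 3: each inner sum is at most $t$.* For fixed $D$, the sequence $k_j(D)$ is nonincreasing, so the inner sum runs over an interval of values of $j$. For $k'<k\le k^*$ we have $r_{k'}<1$, and the ratio

$$\frac{F(j,k)}{F(j,k')}=\Big(\frac{1-r_k}{1-r_{k'}}\Big)^{m-j}\prod_{i=1}^j\frac{k+i}{k'+i}$$

is nondecreasing in $j$.

Divide the interval into maximal runs on which the sequence is constant, and consider two adjacent runs, with values $k>k'$. If the ratio is at most 1 at the end of the first run, it is at most 1 throughout that run, and I replace $k$ by $k'$ there. If not, it exceeds 1 throughout the second run, and I replace $k'$ by $k$ there. In both cases no term decreases, the sequence remains nonincreasing, and there is one run fewer.

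Repeating this leads to a constant sequence, whose sum is at most $\sum_jF(j,k)=t$. Hence (4) gives $\Sigma\le ct$, which proves (2).

*Step 4: the exponential form.* Let $k/l+\epsilon\le r\le1$, so that $k<l$. If $B$ has the Beta$(k+1,l-k)$ distribution, then $\mathbf EB^j=\beta_j(k)$. With $V=1-r+B\ge0$, therefore,

$$\psi(k,r)=\mathbf EV^m,\qquad \mathbf EV=1-r+\frac{k+1}{l+1}\le1-\epsilon+\frac1{l+1}.$$

Marchal and Arbel (2017, Theorem 1) show that a Beta$(a,b)$ variable satisfies $\mathbf Ee^{\lambda(B-\mathbf EB)}\le\exp(\lambda^2/(8(a+b+1)))$ for all real $\lambda$. Thus, for $\lambda\ge0$,

$$\mathbf Ee^{\lambda V}\le\exp\Big(\lambda(1-\epsilon)+\frac{\lambda}{l+1}+\frac{\lambda^2}{8(l+2)}\Big).\tag{5}$$

Since $V^m\le e^{m(V-1)}$, it follows that $\psi(k,r)\le\exp(-m\epsilon+m/l+m^2/(8l))$. Taking this value for $t$ in (2) gives (3). □

Averaging over permutations is the classical argument of Vapnik (1998), and applying it to $\bar L$ is Gat's idea. Cannon et al. (2002) count dichotomies of data-dependent classes, again in the worst case. Herbrich and Williamson (2002) obtain data-dependent bounds on a double sample through a luckiness function, whose control of the count has to be proved separately.

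Reading $R^j$ as the probability that $j$ new points are all misclassified, and then using exchangeability, is familiar from Campi and Garatti (2008) and from Hanneke and Kontorovich (2026, Lemma 4.3). Garg et al. (2021) certify generalization by training on unlabeled points with random labels, under conditions on how the rule fits them. To my knowledge, the count $\hat N$ and the inequalities (2) and (3) are new.

Auxiliary samples of other sizes appear in Devroye (1982), Catoni (2004), Foster et al. (2019), Leboeuf et al. (2021), and the leave-$m$-out information bounds of Lu et al. (2026). These works use the auxiliary error rate as an estimate of $R$. For a count $c$ and error rates bounded away from 0 and 1, that method gives a deviation of order $\sqrt{(1/l+1/m)\log c}$. It needs $m$ of order $l$ to match (1), and it approaches the exponent $2l\epsilon^2$ only as $m/l\to\infty$. The deviation given by (3) is of order $(\log c)/m+m/l$, and both exponents are reached with $m$ of order $l\epsilon$.

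To state this for two-sided deviations, define $\check N$ like $\hat N$ but with the labels $+f_L(X_i)$, and let $N^*=\max(\hat N,\check N)$.

**Corollary 1.** *For $c\ge1$ and $0<\epsilon\le1$,*

$$
\mathbf P\big(|R-R_{\rm emp}|\ge\epsilon,\ N^*\le c\big)<
\begin{cases}
2c\exp\big(-(l\epsilon^2-2\epsilon)\big)&\text{if } m\ge\min(l,\,4l\epsilon/3),\\[2pt]
2c\exp\big(-2(l\epsilon^2-2\epsilon)\big)&\text{if } m\ge4l\epsilon-4.
\end{cases}
$$

**Proof:** Theorem 1 for the rule $-L$ bounds $R_{\rm emp}-R$ in terms of $\check N$, so it is enough to treat one side. Assume $l\epsilon>2$, since both bounds are otherwise trivial. Discarding unlabeled points cannot increase $\hat N$, so the theorem may be used with any smaller $m$.

The bound (3) equals $ce^{-g(m)}$, where

$$g(x)=\frac{2(l\epsilon-1)^2}{l}-\frac{(x-4l\epsilon+4)^2}{8l}.$$

The second case follows from $g(\lceil4l\epsilon-4\rceil)>2(l\epsilon^2-2\epsilon)$.

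In the first case, suppose that $\epsilon\le3/4$. Since $\lceil4l\epsilon/3\rceil\le4l\epsilon-4$,

$$g(\lceil4l\epsilon/3\rceil)\ge g(4l\epsilon/3)=\tfrac{10}9l\epsilon^2-\tfrac43\epsilon>l\epsilon^2-2\epsilon.$$

If $\epsilon>3/4$, take $m=l$ and use $V^l\le(2e)^{-l}e^{2lV}$ in Step 4. By (5) and the inequality $2l/(l+1)+l^2/(2l+4)\le l/2+1$,

$$-\log\psi(k,r)\ge l\big(2\epsilon+\log2-\tfrac32\big)-1>l\epsilon^2-2\epsilon,$$

because $2\epsilon-\epsilon^2>15/16>3/2-\log2$. Now apply (2). □

When $m\le l$, we always have $N^*\le c(l)$. The first case therefore contains (1) for every $l$ and $\epsilon$. The second has the leading exponent of Hoeffding's inequality for a single fixed classifier.

**Example (a memorizing rule).** Let $X$ be uniform on $[0,1]$ and $Y=+1$. If all training labels are $+1$, let $L$ return the classifier that equals $+1$ exactly on the training inputs. Otherwise let it return the constant $-1$. Then $K=0$, $R=1$ and $\hat N=\binom{l+m}{m}=1/\psi(0,1)$ almost surely, so equality is attained in (2). In contrast, $\check N=2$. Labels that agree with the predictions therefore cannot be used to bound $R$ from above.

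## 3. The risk-minimization setup

In applications the count is not known beforehand, so I first convert (3) into a confidence bound.

**Corollary 2.** *For $0<\delta<1$, let $h=\lceil\log\hat N\rceil$ and $\Lambda=h+2\log(h+2)+\log(1/\delta)$. With probability at least $1-\delta$,*

$$R<R_{\rm emp}+\max\Big\{\frac{2\Lambda}{m},\ \sqrt{\frac{\Lambda}{2l}}\Big\}+\frac2l.$$

**Proof:** Fix a possible value $h\ge0$. Apply (3) to the first $m'=\min(m,\lceil\sqrt{8l\Lambda}\rceil)$ unlabeled points, with $c=e^h$ and

$$\epsilon=\frac{\Lambda}{m'}+\frac{m'}{8l}+\frac1l.$$

The exceptional probability is at most $\delta/(h+2)^2$, and these numbers sum to less than $\delta$. If $m'=\lceil\sqrt{8l\Lambda}\rceil$, then $\epsilon\le\sqrt{\Lambda/(2l)}+9/(8l)$. Otherwise $m'=m<\sqrt{8l\Lambda}$, and $\epsilon\le2\Lambda/m+1/l$. □

Any upper bound on $\hat N$ may be substituted. Replacing $\delta$ by $\delta/M$ allows $m\in\{1,\ldots,M\}$ to be chosen after seeing the data.

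Evaluating $\hat N$ by enumeration takes $\binom{l+m}{m}$ runs, even for a rule that ignores the order of its examples. But each of these runs differs from the actual one in at most $m$ examples, and this can give a direct bound.

Let $\mathcal F$ be any class, possibly of infinite VC dimension, and suppose that $L$ returns a minimizer over $\mathcal F$ of

$$Q(f)=\sum_{i=1}^l\phi(f,Z_i)+\Omega(f).$$

Here the loss $\phi$ takes values in $[0,1]$ and $\Omega$ is a fixed penalty. Plain empirical risk minimization is the case of the zero-one loss and $\Omega=0$.

**Corollary 3.** *For such a rule, $N^*$ is at most the number of dichotomies of $X_1,\ldots,X_{l+m}$ induced by*

$$\{f\in\mathcal F:Q(f)\le Q(f_L)+2m\}.$$

*In particular, for plain empirical risk minimization and $0<\epsilon\le1$, let $U$ be the number of members of $\mathcal F$ with empirical error rate at most $R_{\rm emp}+8\epsilon$. Then, for $c\ge1$,*

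$$\mathbf P\big(|R-R_{\rm emp}|\ge\epsilon,\ U\le c\big)<2c\exp\big(-2(l\epsilon^2-2\epsilon)\big).\tag{6}$$

**Proof:** Let $Q'$ be the objective on any $l$ of the $l+m$ examples, and let $f'$ minimize it. At most $m$ examples have been exchanged, so $|Q'-Q|\le m$ on $\mathcal F$. Hence

$$Q(f')\le Q'(f')+m\le Q'(f_L)+m\le Q(f_L)+2m.$$

For (6), assume $l\epsilon>2$ and use Corollary 1 with $m=\lfloor4l\epsilon\rfloor$. □

Inequality (6) involves only the training sample, and classifiers outside the window of width $8\epsilon$ do not enter it, however numerous they are. The shell bounds of Langford and McAllester (2004) and the local complexities of Koltchinskii (2006) have a similar aim, but they also involve the higher levels of empirical error. A count of near-optimal candidates was used by Chaudhuri et al. (2014) to obtain differential privacy.

## 4. Lower bounds

The first result shows that $\psi$ is the correct function, up to a polynomial factor.

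**Theorem 2.** *Let $0\le k<l$ and $0<r\le1$ satisfy $(m+1)r(1-r)\le lr-k$. There are a distribution, a rule and a number $c\ge1$ for which*

$$\mathbf P\big(K=k,\ R=r,\ \hat N\le c\big)\ge\frac{c\,\psi(k,r)}{20(m+1)(l+m+1)}.$$

**Proof:** Let $F_j=\binom mj(1-r)^{m-j}\beta_j(k)$ be a largest term of $\psi(k,r)$, so that $F_j\ge\psi(k,r)/(m+1)$.

I claim that $\rho=(k+j)/(l+j)$ is at most $r$. This is clear if $j=0$ or $r=1$. Otherwise suppose that $\rho>r$. From $F_j\ge F_{j-1}$,

$$(m-j+1)\rho\ge j(1-r)>j(1-\rho),$$

so $j<(m+1)\rho$. Hence $l\rho-k=j(1-\rho)<(m+1)\rho(1-\rho)$. But the function

$$\frac{lx-k}{x(1-x)}=\frac{l-k}{1-x}-\frac kx$$

is increasing on $(0,1)$ and is at least $m+1$ at $x=r$. This contradiction proves the claim.

Write $b(i;n,r)$ for the binomial probabilities. The number $v=\min(\lfloor(l+j+1)r\rfloor,\,l+j)$ is a mode of $b(\cdot\,;l+j,r)$, so $b(v;l+j,r)\ge1/(l+m+1)$. By the claim, $v\ge k+j$. Put

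$$u=v-j,\qquad a=u-k,\qquad p=1\Big/\binom ua,\qquad\mu=p\binom va,$$

so that $k\le u\le l$ and $\mu\ge1$.

Let $X$ be uniform on $[0,1/r]$ and $Y=+1$. For a finite $T\subset[0,1]$, let $f_T$ equal $-1$ on $[0,1]\setminus T$ and $+1$ elsewhere. Every $f_T$ has expected error rate $r$. Call $T$ *marked* if it has $a$ elements and the fractional part of their sum is less than $p$. The rule returns $f_T$ for the lexicographically first marked subset of the training inputs, and $f_\emptyset$ if there is none.

Condition on exactly $u$ training inputs and $j$ unlabeled points falling in $[0,1]$. These $v$ points are independent and uniform on $[0,1]$, so each of their $a$-element subsets is marked with probability $p$. The events are pairwise independent, because each of two different subsets has an element that the other lacks.

By Bonferroni's inequality, the training inputs contain a marked set with probability at least $1-\binom{1/p}{2}p^2\ge1/2$. In that case $K=u-a=k$. By Markov's inequality, with probability at least $3/4$ there are at most $4\mu$ marked sets among all $v$ points. In that case $\hat N\le4\mu+1\le5\mu$.

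With $c=5\mu$, the probability in the theorem is thus at least

$$\tfrac14\,b(u;l,r)\,b(j;m,r)=\tfrac14\,\mu\,F_j\,b(v;l+j,r),$$

where the equality follows from $\mu\,\beta_j(k)\binom{l+j}{v}=\binom lu$. The lower bounds on $F_j$ and $b(v;l+j,r)$ finish the proof. □

When $m\le4l\epsilon-1$, the hypothesis holds for every $k$ with $r=k/l+\epsilon\le1$. Let $C$ be the smallest number such that

$$\mathbf P(R-R_{\rm emp}\ge\epsilon,\ \hat N\le c)\le cC$$

for all rules, distributions and $c\ge1$. Theorems 1 and 2 give

$$\frac{\Psi}{20(m+1)(l+m+1)}\le C\le\Psi,\qquad\Psi=\max_{0\le k\le l(1-\epsilon)}\psi(k,k/l+\epsilon).$$

Jensen's inequality applied to $\mathbf EV^m$ shows that $\Psi\ge(1-\epsilon)^m$. So if $\epsilon\to0$ and $l\epsilon^2/\log l\to\infty$, at least $(1-o(1))l\epsilon$ unlabeled points are necessary to reach the exponent in (1). The rule in the proof ignores labels, so counting with the true labels of these points would not help.

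Theorem 2 chooses $c$. For a prescribed $c$, the next result determines the exponent up to a constant factor, even when the count is bounded on every sample.

**Theorem 3.** *Let $l$ be even, let $l\epsilon$ be an integer with $l^{-1/2}\le\epsilon\le1/12$, and let $m\ge1$ and $c\ge2$ be integers. There are a distribution and a rule with $\sup|\bar L(z_1,\ldots,z_{l+m})|\le c$ such that*

$$\mathbf P(R-R_{\rm emp}\ge\epsilon)\ge\frac38\min\Big\{1,\ \frac c8\exp\big(-37\min(m\epsilon,\,l\epsilon^2)\big)\Big\}.$$

**Proof:** Let $G$ be the Binomial$(l,1/2)$ distribution function, and put

$$d=l\epsilon,\qquad k=l/2-d,\qquad p=G(k),\qquad q=G(k+m),\qquad W=\Big\lceil\frac{c-1}{4q}\Big\rceil.$$

Let $X$ be uniform on $\{-1,+1\}^W$, let $Y=+1$, and let $f_w(x)$ be the $w$th coordinate of $x$. The training error counts of the $f_w$ are independent, with distribution function $G$.

Call $w$ *good* for a sample if $f_w$ makes at most $k$ errors on it, and *fair* if it makes at most $k+m$. If some index is good and at most $c-1$ are fair, the rule returns $f_w$ for the first good $w$. Otherwise it returns $f_1$.

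Suppose that some $l$ out of $l+m$ examples fall under the first case. Any index that is good for another choice of $l$ of these examples is fair for this one. So at most $c-1$ classifiers besides $f_1$ can be returned.

Given that $w$ is the first good index, the expected number of other fair indices is at most $(W-1)q\le(c-1)/4$. By Markov's inequality, the first case has probability at least

$$\tfrac34\big(1-e^{-Wp}\big)\ge\tfrac38\min\Big\{1,\frac{cp}{8q}\Big\}.$$

In that case $R=1/2$ and $R_{\rm emp}\le1/2-\epsilon$.

It remains to bound $q/p$. For integers $0\le s\le l/4$,

$$b(l/2-s;l,\tfrac12)\ge b(l/2;l,\tfrac12)\,(1-2s/l)^s\ge(2l)^{-1/2}e^{-4s^2/l}.$$

Summing over $2d<s\le3d$ and using $d\ge\sqrt l$ gives $G(k-d)\ge e^{-37l\epsilon^2}$. In particular, $\log(q/p)\le37l\epsilon^2$. The binomial distribution function is log-concave on the nonnegative integers, so also

$$\log\frac qp\le\frac md\log\frac{G(k)}{G(k-d)}\le37m\epsilon.\qquad\square$$

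In the same range of parameters, (3) applied to $\min(m,l\epsilon)$ unlabeled points gives the upper bound $c\exp(-\frac34\min(m\epsilon,l\epsilon^2))$. Up to the constant in the exponent, one count on a few unlabeled points thus certifies as much as a bound on the count over all samples of size $l+m$.
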